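\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Permutation Theorem for Coxian Phase-Type Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Different Coxian generators can produce the same distribution. Rizk, Burke and Walsh showed that two such generators, if non-redundant, carry the same diagonal entries in different orders. We prove this in a few lines by reading the transition rates off the derivatives of the survival function at zero. No Jordan form, transformation matrix or linear independence argument is needed. The same proof gives a sharp statement for redundant representations, and leads to a closed formula for the rates belonging to each ordering.
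\end{abstract}

\section{Introduction}

In a Coxian phase-type (CPH) model, an individual enters the first of $n$ phases arranged in a line, stays in each phase for an exponential time, and then either advances or leaves. Only the total duration is observed. Several sets of rates may give this duration the same law while assigning different lengths of stay to the phases, which matters when the phases are interpreted, say, as stages of care.

The main theorem of \citet[Theorem~2]{rizk2019a} describes this ambiguity: distinct generators of the same distribution have diagonals which are non-trivial rearrangements of each other. Their proof has three stages. Following \citet{telek2007}, they use normalised Jordan decompositions to obtain a matrix $M$ transforming one generator into the other. An induction on the entries of $M$ shows that it is lower triangular. A second induction shows that it is also upper triangular if the diagonals coincide, and so is the identity.

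A shorter route can be assembled from classical material \citep{cox1955,cumani1982,ocinneide1989}. There the diagonal entries are identified as poles of the Laplace transform. To see that their order fixes the generator, one writes the density as a mixture of hypoexponential densities, proves that the components are linearly independent, and converts the mixture weights back into rates. The first and last of these steps are set out in \citet[Section~2.3]{rizk2019b}. For a review of Coxian canonical forms, and for the corresponding questions with competing risks, see \citet{lindqvist2023}.

Our purpose is to give a proof simpler than either. We keep the classical observation about poles, which takes one sentence, and replace everything else by the identity
\[
\lambda_1\cdots\lambda_k=p(Q+\theta_1I)\cdots(Q+\theta_kI)\one .
\]
Here $p=(1,0,\dots,0)$, and the generator $Q$ has diagonal entries $-\theta_k$ and superdiagonal entries $\lambda_k$. The identity is seen by inspecting the rows of $Q$, and its right side depends only on the diagonal and the distribution.

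Such products have been used before to construct representations. \citet{he2006} build bidiagonal representations from products of shifted generators in their spectral polynomial algorithms, and \citet{he2008} relate Coxian representations to derivatives at zero. \citet[Proposition~1]{vanhoudt2018} obtains the above formula, in different notation, for hyperexponential distributions, using partial fractions and backward induction. \citet[Section~3]{peralta2026} computes absorption probabilities by applying the corresponding differential operators to a density. We therefore do not claim the formula as new. Our contribution is to use its one-line verification as the whole of the uniqueness argument.

Section~2 fixes notation. Section~3 proves the permutation theorem and then, separately, the other results of \citet{rizk2019a}. Section~4 constructs the equivalent representations, and Section~5 concludes.

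\section{Coxian phase-type distributions}

\subsection{The model}

A phase-type (PH) representation $(p,Q)$ of order $n$ consists of the initial probability row $p$ and the generator $Q$ of an absorbing Markov chain on its $n$ transient states. With $\one$ the column of ones and $q=-Q\one$, the time to absorption has survival function, density and Laplace transform
\[
S(t)=pe^{Qt}\one,\qquad f(t)=pe^{Qt}q,\qquad f^*(s)=p(sI-Q)^{-1}q .
\]
Representations with the same distribution are called \emph{equivalent}.

Let $e_1,\dots,e_n$ be the unit row vectors. An $n$-CPH representation has $p=e_1$ and
\[
Q=\begin{bmatrix}
-\theta_1&\lambda_1&&\\
&-\theta_2&\ddots&\\
&&\ddots&\lambda_{n-1}\\
&&&-\theta_n
\end{bmatrix},
\]
where $0<\lambda_k\le\theta_k$ for $k<n$ and $\theta_n>0$. The $\theta_k$ need not be distinct. We put $\lambda_n=0$ and $e_{n+1}=0$. Phase $k$ has absorbing rate $\mu_k=\theta_k-\lambda_k$ and expected length of stay $1/\theta_k$.

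\subsection{Redundancy}

The \emph{degree} $m$ of a PH distribution is the number of poles of the rational function $f^*$, counted with multiplicity. A representation of order $n$ is \emph{non-redundant} if $m=n$. For Coxian models this agrees with the parameter count used by \citet{rizk2019a}: there are $2n-1$ rates, while $f^*$ in lowest terms, subject to $f^*(0)=1$, has $2m-1$ free coefficients.

\section{The identifiability problem}

\begin{example}\label{ex:pair}
The 3-CPH generators
\[
Q_a=\begin{bmatrix}-6&4&0\\0&-4&1\\0&0&-1\end{bmatrix},\qquad
Q_b=\begin{bmatrix}-4&2&0\\0&-6&2\\0&0&-1\end{bmatrix}
\]
both give
\[
f^*(s)=\frac{2s^2+22s+24}{(s+6)(s+4)(s+1)},
\]
which has degree 3. The first two lengths of stay are exchanged, and both transition rates change to compensate.
\end{example}

\begin{theorem}\label{thm:main}
Let $(p,Q_a)$ and $(p,Q_b)$ be $n$-CPH representations of the same distribution, of degree $m$, with $Q_a\ne Q_b$. Then
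\begin{enumerate}
\item[(i)] $\diag(Q_a)\ne\diag(Q_b)$;
\item[(ii)] the two diagonals share at least $m$ entries, counted with multiplicity.
\end{enumerate}
In particular, in the non-redundant case they consist of the same entries in different orders.
\end{theorem}

\begin{remark}
The last sentence is Theorem~2 of \citet{rizk2019a}. Non-redundancy is not repeated in their statement, but they regard Coxian representations as non-redundant throughout, and their proof rests on their Theorem~1, which assumes it. Example~\ref{ex:sharp} shows that it cannot be omitted.
\end{remark}

\begin{proof}
Let $Q$ be either generator.

(i) Row $k$ of $Q+\theta_kI$ is $\lambda_ke_{k+1}$, that is, $e_k(Q+\theta_kI)=\lambda_ke_{k+1}$. Starting from $p=e_1$, we get
\begin{equation}\label{eq:key}
p(Q+\theta_1I)\cdots(Q+\theta_kI)=\lambda_1\cdots\lambda_k\,e_{k+1},\qquad 0\le k\le n.
\end{equation}
Multiply by $\one$ and expand the left side. This expresses $\lambda_1\cdots\lambda_k$ in terms of $\theta_1,\dots,\theta_k$ and the numbers $pQ^j\one=S^{(j)}(0)$. Since $\lambda_1,\dots,\lambda_{n-1}$ are non-zero, they are the successive ratios of these products. Thus $S$ and $\diag(Q)$ determine $Q$.

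(ii) By Cramer's rule, $f^*(s)$ is a polynomial divided by $\det(sI-Q)=\prod_k(s+\theta_k)$, so its $m$ poles all appear, with their multiplicities, on each diagonal.
\end{proof}

\begin{example}\label{ex:sharp}
The bound in (ii) is attained for all $1\le m<n$. Take $\lambda_k=1$ and $\mu_k=0$ for $k<m$, and take
\[
\mu_m=\dots=\mu_n=1,\qquad \lambda_m=\dots=\lambda_{n-1}=c>0 .
\]
From phase $m$ onwards absorption occurs at rate one whatever the phase, so $f^*(s)=(s+1)^{-m}$ for every $c$. The diagonal has $m$ entries equal to $-1$ and $n-m$ equal to $-1-c$. Two values of $c$ therefore give equivalent generators with exactly $m$ diagonal entries in common.
\end{example}

The proof above bypasses Theorem~1 and Corollaries~1 and~2 of \citet{rizk2019a}. For completeness we give short proofs of these too.

\begin{theorem}\label{thm:sim}
Non-redundant PH representations $(p_a,Q_a)$ and $(p_b,Q_b)$ of order $n$ are equivalent if and only if some non-singular matrix $M$ satisfies
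\[
\text{(a) } p_aM=p_b,\qquad \text{(b) } Q_aM=MQ_b,\qquad \text{(c) } Mq_b=q_a .
\]
\end{theorem}

\begin{remark}
This is the uniqueness of minimal realisations from linear systems theory \citep{kalman1963}; see \citet{commault2003} for the connection with PH distributions. The argument below is a version of the standard one.
\end{remark}

\begin{proof}
($\Leftarrow$) We have $p_ae^{Q_at}q_a=p_ae^{Q_at}Mq_b=p_aMe^{Q_bt}q_b=p_be^{Q_bt}q_b$.

($\Rightarrow$) Let $f$ be the common density. The functions $f,f',\dots,f^{(n-1)}$ are linearly independent, because a relation $\sum_{j<n}c_jf^{(j)}=0$ makes $(\sum_{j<n}c_js^j)f^*(s)$ a polynomial, and a non-zero polynomial of degree below $n$ cannot cancel $n$ poles.

Put $v_a(t)=e^{Q_at}q_a$ and $v_b(t)=e^{Q_bt}q_b$. Since $f^{(j)}=p_aQ_a^jv_a$, the span of the $n$ entries of $v_a$ contains the $n$-dimensional span of $f,\dots,f^{(n-1)}$, so these entries are a basis of it. The same holds for $v_b$. Hence $v_a=Mv_b$ with $M$ non-singular, and $t=0$ gives (c). Moreover,
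\[
p_aMv_b=f=p_bv_b,\qquad Q_aMv_b=v_a'=MQ_bv_b ,
\]
which give (a) and (b) as the entries of $v_b$ are independent.
\end{proof}

\begin{corollary}
Equivalent $n$-CPH representations have the same $\mu_1$. Any matrix $M$ satisfying (a) and (b) for them is lower triangular with first row $e_1$.
\end{corollary}

\begin{proof}
The first claim holds because $\mu_1=f(0)$. For the second, write \eqref{eq:key} for $Q_a$ and multiply on the right by $M$. By (a) and (b),
\[
e_{k+1}M=\frac{e_1(Q_b+\theta_1I)\cdots(Q_b+\theta_kI)}{\lambda_1\cdots\lambda_k},\qquad 0\le k<n,
\]
where the rates are those of $Q_a$. The right side equals $e_1$ for $k=0$. It vanishes beyond position $k+1$ because each factor is upper bidiagonal.
\end{proof}

\section{Construction of the equivalent representations}

For each ordering of the diagonal, \citet{rizk2019a} find $\lambda_1$ directly and obtain the other transition rates from $n-2$ non-linear moment equations. Identity \eqref{eq:key} gives all of them explicitly. Fix an $n$-CPH representation $(p,Q)$ and, for $A\subseteq\{1,\dots,n\}$, put
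\[
w(A)=p\prod_{i\in A}(Q+\theta_iI)\,\one .
\]
The factors commute, so their order is immaterial, and $w(\emptyset)=1$.

\begin{theorem}\label{thm:all}
Let $\sigma$ be a permutation of $\{1,\dots,n\}$ and let $w_k=w(\{\sigma(1),\dots,\sigma(k)\})$. There is an $n$-CPH representation equivalent to $(p,Q)$ with diagonal $(-\theta_{\sigma(1)},\dots,-\theta_{\sigma(n)})$ if and only if
\begin{equation}\label{eq:feas}
0<w_k\le\theta_{\sigma(k)}w_{k-1},\qquad k=1,\dots,n-1 .
\end{equation}
Its transition rates are then $\tilde\lambda_k=w_k/w_{k-1}$. If $(p,Q)$ is non-redundant, every equivalent $n$-CPH representation arises in this way.
\end{theorem}

\begin{proof}
Suppose that $(p,\tilde Q)$ is such a representation. Since $p\tilde Q^j\one=S^{(j)}(0)=pQ^j\one$ for all $j$, identity \eqref{eq:key} for $\tilde Q$ gives $\tilde\lambda_1\cdots\tilde\lambda_k=w_k$. This yields the formula for the rates, and $0<\tilde\lambda_k\le\theta_{\sigma(k)}$ becomes \eqref{eq:feas}.

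Conversely, under \eqref{eq:feas} the stated diagonal and rates define a Coxian generator $\tilde Q$. In the manner of \citet{he2006}, let $U$ be the matrix with rows
\[
u_k=\frac{1}{w_{k-1}}\,p\prod_{j<k}(Q+\theta_{\sigma(j)}I),\qquad k=1,\dots,n .
\]
Then $pU=p$ and $U\one=\one$. The row $u_k(Q+\theta_{\sigma(k)}I)$ equals $\tilde\lambda_ku_{k+1}$ for $k<n$, and vanishes for $k=n$ by \eqref{eq:key}. These equations say that $UQ=\tilde QU$, so
\[
pe^{\tilde Qt}\one=pe^{\tilde Qt}U\one=pUe^{Qt}\one=S(t).
\]
The final assertion follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{example}
For $Q_a$ in Example~\ref{ex:pair}, we have $pQ_a\one=-2$ and $pQ_a^2\one=0$. Hence $w(\{i\})=\theta_i-2$ and $w(\{i,j\})=\theta_i\theta_j-2(\theta_i+\theta_j)$, with the values
\[
\begin{array}{ccccccc}
\hline
A&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}\\
\hline
w(A)&4&2&-1&4&-8&-6\\
\hline
\end{array}
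\]
Positivity forces $\sigma(3)=3$. Apart from the identity this leaves $\sigma=(2,1,3)$, which satisfies \eqref{eq:feas} with $\tilde\lambda_1=2$ and $\tilde\lambda_2=4/2=2$. Thus $Q_a$ and $Q_b$ are the only 3-CPH generators of this distribution.
\end{example}

\section{Discussion}

The permutation theorem rests on two facts. The poles of the Laplace transform lie on the diagonal of the generator, and the ordered diagonal, together with $n-1$ derivatives of the survival function at zero, gives the superdiagonal through \eqref{eq:key}. Repeated rates need no separate treatment. Non-redundancy serves only to ensure that the poles fill the whole diagonal.

In computations, each ordering can be tested with $n-1$ multiplications of a row vector by a bidiagonal matrix. A failure of \eqref{eq:feas} at step $k$ excludes every ordering with the same first $k$ terms. The choice among the feasible orderings cannot be made from the durations, and must still come from knowledge of the application.

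\end{document}
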